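# FROM A CONVEX TOTAL COST TO CONVEX STAGE COSTS THROUGH LONGER WINDOWS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online convex optimization with coupled costs, the cost at time $t$ involves the decisions from $t-a$ to $t+b$. Most guarantees require each cost to be convex. Recent accelerated guarantees require only that the total be $1$-smooth and $\kappa$-strongly convex. Since regret depends only on the total, we ask whether such an objective can always be rewritten with convex costs, possibly on longer windows.

We show that windows of $\lceil (a+b)/\kappa\rceil$ decisions always suffice, that the new costs can be formed online, and that no smaller number works in all dimensions. The lower bound holds even for infinitely differentiable costs with arbitrarily weak coupling. In each fixed dimension the required length is still of order $(a+b)/\kappa$, with one exception: scalar decisions with $a+b=1$ need no lengthening. In contrast, the gradient splits into monotone maps on windows of the accelerated length $O((a+b)/\sqrt\kappa)$.

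## 1 INTRODUCTION

We consider objectives that add up costs $f_t$, each depending on a short window of decisions. Work on prediction in this model usually takes every $f_t$ to be convex (Li & Li, 2020; Li et al., 2021; Senapati et al., 2022; Wang et al., 2024).

The paper introducing online-AGM (Anonymous, n.d.) assumes convexity only of the sum. With $k$ steps of look ahead, it reduces regret by a factor $\exp(-\Omega(k\sqrt\kappa/(a+b)))$, up to a prefactor and prediction errors. Its Appendix A.2 observes that assumptions on the individual costs imply the assumption on the sum.

The converse cannot be tested by inspecting the $f_t$, because one objective can be split into costs in many ways. This leads to our question: *when the total cost is convex, can it be split into convex costs, and how many consecutive decisions must each one see?*

We determine this number exactly. It grows with the condition number $1/\kappa$, although the look ahead needed to optimize grows only with its square root.

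### 1.1 SETUP

Fix integers $a,b\ge0$ with $w:=a+b\ge1$. The decision $x_t$ lies in a compact convex set $\mathcal X_t\subset\mathbb R^d$, and $\mathcal X=\prod_{t=1}^T\mathcal X_t$. With $W_t=[t-a,t+b]\cap[T]$, the objective is

$$C(\mathbf x)=\sum_{t=1}^T f_t(x_{W_t};\theta_t).\tag{1}$$

We fix the parameters $\theta_t$ and usually omit them.

*Motivating example 1: telescoping terms.* Adding $h(x_t)-h(x_{t-1})$ to each cost changes the total only at the endpoints, but can make every cost nonconvex. So nonconvex costs do not by themselves give a new objective.

*Motivating example 2: price impact.* A trader whose past orders move the price pays $f_t=x_t\sum_{i=0}^a c_ix_{t-i}$. This cost is typically indefinite even when the total is convex. Banded Cholesky factorization then writes the total as a sum of squares, each involving $w+1$ consecutive decisions. The same argument handles every convex quadratic of the form (1).

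**Definition 1.1** ($n$-step convex rewriting). *An $n$-step convex rewriting of $C$ is an identity $C(\mathbf x)=\sum_j g_j(x_{I_j})$ on $\mathcal X$, where each $g_j$ is convex and each $I_j$ consists of at most $n$ consecutive time steps.*

The $g_j$ need not be smooth. They may be chosen offline, with knowledge of all parameters.

### 1.2 MAIN RESULTS

We use Assumption 1.2 of Anonymous (n.d.) in the following form.

**Assumption 1.1.** *$C$ is differentiable on $\mathcal X$, and both $C-\frac\kappa2\|\mathbf x\|^2$ and $\frac12\|\mathbf x\|^2-C$ are convex.*

Let $N_d(w,\kappa)$ be the least $n$ such that every objective (1) satisfying Assumption 1.1 has an $n$-step convex rewriting. Here $T$ and the sets $\mathcal X_t\subset\mathbb R^d$ are arbitrary.

**Theorem 1.1.** *For all $w\ge1$ and $0<\kappa<1$,*

$$\sup_d N_d(w,\kappa)=\left\lceil \frac w\kappa\right\rceil .$$

*Algorithm 1 attains this length. For every $n<w/\kappa$ and $\epsilon>0$, an objective with no $n$-step convex rewriting can be chosen $C^\infty$, with Hessian everywhere within $\epsilon$ of a matrix that is block diagonal in time.*

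Apply this to $(C+\frac\lambda2\|\mathbf x\|^2)/(1+\lambda)$. For $n>w$, the least $\lambda$ that gives every convex $1$-smooth objective an $n$-step convex rewriting is then exactly $w/(n-w)$.

**Theorem 1.2.** *There is an absolute constant $c>0$ for which the following hold.*

- *If $d=w=1$, then $N_d(w,\kappa)=2$ for all $0\le\kappa<1$.*
- *If $dw\ge2$, then $N_d(w,\kappa)\ge cw/\kappa$ for $0<\kappa<1$, and $N_d(w,0)=\infty$.*

Shorter windows suffice if the pieces need not be gradients.

**Proposition 1.3.** *Under Assumption 1.1 with $\kappa>0$, $\nabla C$ is a sum of monotone maps, each of which reads and writes at most $6w/\sqrt\kappa$ consecutive decisions.*

### 1.3 CONTRIBUTIONS

Earlier decomposition theorems treat quadratic objectives, or convexity near one point (Griewank & Toint, 1984; Agler et al., 1988; Verschueren et al., 2017). There the original windows suffice. We know of no earlier determination of the window length for general convex objectives.

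**Our contributions.** Theorem 1.1 gives a sharp converse to Appendix A.2 of Anonymous (n.d.). Any method for convex costs with memory can be applied to a strongly convex total after Algorithm 1. At twice the window length, the new costs are individually strongly convex, with condition number at most $4/\kappa$.

The lower bound shows what this reduction loses. Using the new windows in the online-AGM guarantee changes its exponent from $k\sqrt\kappa/w$ to order $k\kappa^{3/2}/w$. That is worse than the exponent $k\kappa/w$ of unaccelerated gradient descent, and no exact rewriting avoids the loss.

Our lower-bound argument applies to arbitrary families of windows. It also shows that on some networks no bounded radius suffices (Corollary 4.3).

**Limitations.** The lower bounds concern exact identities. The hard costs are obtained by a compactness argument and oscillate on fine scales. We leave open the best error of an approximate rewriting, the sharp constant in fixed dimension, and the optimality of Proposition 1.3.

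### 1.4 NOTATIONS

We write $[T]=\{1,\dots,T\}$ and $x_I=(x_t)_{t\in I\cap[T]}$. The space $\mathbb S^D$ of symmetric $D\times D$ matrices carries the operator norm. We write $M[v]=v^\top Mv$ and $\langle\Lambda,M\rangle=\operatorname{tr}(\Lambda M)$. Boldface denotes tuples, whose inner products are summed over components. Derivatives of $C$ are taken within the affine hull of $\mathcal X$.

## 2 CONNECTIONS WITH PREVIOUS WORKS

**Convex decomposition.** Griewank & Toint (1984) ask when shifting quadratic terms makes the pieces of a partially separable function locally convex. For sparse Hessians the answer is governed by factorization without fill-in; see also Agler et al. (1988). This is the closest earlier work. Zheng & Fantuzzi (2023) study decompositions of polynomial matrices. Our problem has an extra constraint: each matrix-valued piece must be the Hessian of a function.

**Convexification in control.** Verschueren et al. (2017) convexify the stages of indefinite quadratic programs while preserving sparsity. Na & Anitescu (2020) use that procedure to prove exponential decay of sensitivity. Theorem 1.1 describes the price of a global, nonquadratic version for objectives (1).

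**Oscillating Hessians.** Our hard costs are built by inserting thin layers. This technique is standard in convex integration (Müller & Šverák, 2003) and in proofs of Ornstein-type non-inequalities (Conti et al., 2005; Kirchheim & Kristensen, 2016). The limit taken in Lemma 3.2 is an instance of compensated compactness (Murat, 1978). Our addition is the construction of cycles that turn these tools into bounds on window length.

**Localization.** Lemma 3.1 expands a function around a reference point, as in the Hammersley–Clifford theorem (Besag, 1974). Proposition 1.3 uses the IMS localization identity (Cycon et al., 1987).

## 3 TWO INGREDIENTS IN THE ANALYSIS

The upper bound rests on an identity. The lower bounds rest on a restriction on how Hessians can oscillate.

### 3.1 FREEZING THE DECISIONS OUTSIDE A WINDOW

Fix $\mathbf x^0\in\mathcal X$, for instance the look ahead initialization of online-AGM. For an interval $I\subset\mathbb Z$, put

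$$C_I(\mathbf x)=C(x_I,x^0_{[T]\setminus I})-C(\mathbf x^0).$$

**Lemma 3.1.** *For $n>w$, summing over intervals of $\mathbb Z$,*

$$\sum_{|I|=n}C_I-\sum_{|J|=w}C_J=(n-w)\bigl(C-C(\mathbf x^0)\bigr).\tag{2}$$

*Proof.* By linearity, consider one cost depending on an interval $W$ of $w+1$ integers. Its contribution to $C_I$ depends only on $I\cap W$, and vanishes if this set is empty. Each nonempty proper prefix or suffix of $W$ occurs once as $I\cap W$ and once as $J\cap W$, so these terms cancel. The whole of $W$ occurs $n-w$ times in the first sum and never in the second. □

### 3.2 CARRYING HESSIANS THROUGH THIN LAYERS

Across an interface with normal $\nu$, the Hessian of a function with continuous gradient can jump only by a multiple of $\nu\nu^\top$. Its pairing with $\Lambda$ is therefore unchanged when $\Lambda[\nu]=0$. We state this principle in a form that can be iterated.

Fix the following data:

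- a bounded open cube $Z\subset\mathbb R^D$;
- linear maps $E_t:\mathbb R^D\to\mathbb R^{D_t}$ and open convex sets $U_t\subset\mathbb S^{D_t}$ for $t\in[p]$, with $U=\prod_tU_t$;
- a closed convex set $\mathcal K$ of pairs $(\mathbf H,\mathbf M)\in\prod_t\mathbb S^{D_t}\times(\mathbb S^D)^q$, on which $\mathbf M$ is bounded.

An *input* is a tuple of functions $\varphi_t\in C^\infty(\mathbb R^{D_t})$ with $\nabla^2\varphi_t\in U_t$ everywhere. A *response* to it is a tuple $(S_1,\dots,S_q)$ of functions on $Z$ with Lipschitz gradients such that

$$\Bigl((\nabla^2\varphi_t(E_tz))_t,\ (\nabla^2S_j(z))_j\Bigr)\in\mathcal K\quad\text{for almost every }z\in Z.$$

**Lemma 3.2.** *If every input has a response, there is a function $V:(\mathbb S^D)^q\times U\to\mathbb R$ with two properties.*

*(i) If $\langle\boldsymbol\Xi,\mathbf M\rangle\ge c$ for all $\mathbf M$ with $(\mathbf H,\mathbf M)\in\mathcal K$, then $V(\boldsymbol\Lambda+\boldsymbol\Xi,\mathbf H)\ge V(\boldsymbol\Lambda,\mathbf H)+c$.*

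*(ii) Let $\mathbf H,\mathbf H'\in U$ differ only in component $t$, by a multiple of $uu^\top$. If $\nu=E_t^\top u$ is nonzero and $\Lambda_j[\nu]=0$ for all $j$, then $V(\boldsymbol\Lambda,\mathbf H')=V(\boldsymbol\Lambda,\mathbf H)$.*

The proof is in Appendix B.

Call a direction *free for $\boldsymbol\Lambda$* if $V(\boldsymbol\Lambda,\cdot)$ is constant on every segment of $U$ parallel to it. Free directions form a linear space. Indeed, a segment parallel to a sum of two free directions can be replaced by a fine staircase inside the open set $U$.

To show that some input has no response, it now suffices to find a closed cycle of steps (i) and free moves along which $V$ strictly increases.

## 4 THE REWRITING AND ITS OPTIMALITY

---

**Algorithm 1:** online convex rewriting

**Input:** a length $n>w$ and a reference point $\mathbf x^0$.

For each interval $I$ of $n$ integers that meets $[T]$, in increasing order, let $J$ be its first $w$ integers and output

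$$g_I=\frac1{n-w}\left[\Bigl(C_I-\frac{w}{2n}\|x_I\|^2\Bigr)+\Bigl(\frac12\|x_J\|^2-C_J\Bigr)\right].$$

---

The cost $g_I$ uses $\theta_t$ only if $W_t$ meets $I$, and uses $\mathbf x^0$ only within $w$ steps of $I$. It can therefore be formed online.

**Proposition 4.1.** *Under Assumption 1.1, if $n\ge w/\kappa$, then $\sum_Ig_I=C-C(\mathbf x^0)$. Each $g_I$ is $\frac{\kappa-w/n}{n-w}$-strongly convex and $\frac2{n-w}$-smooth in $x_I$.*

*Proof.* Each time step belongs to $n$ intervals $I$ and $w$ intervals $J$. The explicit quadratic terms thus cancel in the sum, and Lemma 3.1 gives the identity. Restrictions of $C$ inherit Assumption 1.1. Hence the first parenthesis is $(\kappa-w/n)$-strongly convex, the second is convex, and both are $1$-smooth. □

For the lower bound, we allow arbitrary old windows $A_t$ and new windows $I_j$. The hypothesis says that each new window can distribute its time steps fractionally among the old windows it contains, giving $\tau$ to each.

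**Proposition 4.2.** *Let $A_1,\dots,A_p$ and $I_1,\dots,I_q$ be nonempty subsets of $[T]$. Suppose there are numbers $\pi_{jts}\ge0$, zero unless $s\in A_t\subset I_j$, with*

$$\sum_s\pi_{jts}=\tau\ \text{ whenever }A_t\subset I_j,\qquad \sum_t\pi_{jts}\le1\ \text{ for all }j,s.$$

*Let $0<\kappa<1$ and $(1-\kappa)\tau p>T$. For every small $\epsilon>0$, there are $d$ and smooth functions $\varphi_t$ such that, with $\gamma=1-\kappa-2\epsilon$,*

$$C(\mathbf x)=\frac{1-\epsilon}2\|\mathbf x\|^2-\gamma\sum_{t=1}^p\varphi_t(x_{A_t})\tag{3}$$

*satisfies Assumption 1.1 on $[-1,1]^{dT}$ and is not a sum of convex functions $g_j(x_{I_j})$. Its Hessian is everywhere within $\epsilon$ of a block diagonal matrix.*

*Proof.* Take $\epsilon$ small enough that $\gamma\tau p>T$, and put $\eta=\epsilon/(2p)$.

**Step 1: the inputs.** Choose orthonormal bases $\mathcal B_1,\dots,\mathcal B_p$ of some $\mathbb R^m$ such that vectors from different bases have inner product at most $\eta$ in absolute value. Independent uniformly random bases fail with probability at most $2p^2m^2e^{-m\eta^2/2}$, so such bases exist for large $m$.

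Give each decision $m$ *main* coordinates. Fix $o(t)\in A_t$ for every $t$. For each pair $(j,t)$ with $A_t\subset I_j$, give decision $o(t)$ two *auxiliary* coordinates, with unit vectors $e_{jt}^+$ and $e_{jt}^-$. Pad all decisions to a common dimension $d$. Matrices on a window are extended by zero when needed.

For $\xi\in\mathbb R^m$, let $\xi_s$ be $\xi$ placed on the main coordinates of decision $s$. Put

$$P_{t,\xi}=\sum_{s\in A_t}\xi_s\xi_s^\top\qquad(\xi\in\mathcal B_t).$$

Let $E_t\mathbf x=x_{A_t}$. Let $U_t$ be the open $\eta$-neighborhood of $\operatorname{conv}(\{0\}\cup\{P_{t,\xi}:\xi\in\mathcal B_t\})$.

A sum of matrices $P_{t,\xi}$ with distinct $t$ is block diagonal and positive semidefinite. Its norm is at most $1+p\eta$, by Gershgorin's theorem for the Gram matrix in each block. Hence, for $\mathbf H\in U$,

$$-\epsilon I\preceq\sum_tH_t\preceq(1+\epsilon)I.$$

For every input, the Hessian of (3) therefore lies between $\kappa I$ and $I$, and is within $\epsilon$ of a block diagonal matrix.

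Take $Z=(-1,1)^{dT}$ and define $\mathcal K$ by

$$0\preceq M_j\preceq I,\qquad M_j\text{ supported on }I_j\times I_j,\qquad \sum_jM_j=(1-\epsilon)I-\gamma\sum_tH_t.$$

Suppose (3) is a sum of convex functions $g_j(x_{I_j})$. Then $\frac12\|\mathbf x\|^2-g_j=(\frac12\|\mathbf x\|^2-C)+\sum_{i\ne j}g_i$ is convex too. So $g_j$ has a $1$-Lipschitz gradient on $Z$, and $(g_j)$ is a response.

It remains to find an input with no response. Suppose there is none, and take $V$ from Lemma 3.2. By (i), applied with both signs, $V$ does not depend on entries of $\Lambda_j$ outside $I_j\times I_j$.

**Step 2: free directions.** Fix $R>0$. For a tuple $\boldsymbol\Gamma$ of symmetric matrices on the main coordinates, set

$$\Lambda_j(\boldsymbol\Gamma)=\Gamma_j+R\sum_{t:A_t\subset I_j}\bigl(e^+_{jt}e^{+\top}_{jt}-e^-_{jt}e^{-\top}_{jt}\bigr).$$

Let $\Delta$ be any symmetric matrix on the main coordinates of $A_t$. We claim that changing $H_t$ by

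$$\Delta-\frac1R\sum_{j:A_t\subset I_j}\langle\Gamma_j,\Delta\rangle\, e^+_{jt}e^{+\top}_{jt}\tag{4}$$

is free for $\boldsymbol\Lambda(\boldsymbol\Gamma)$.

By linearity, assume $\Delta=vv^\top$, where every main coordinate of $v$ on $A_t$ is nonzero. Such matrices span all the admissible $\Delta$. Choose $\lambda_j^+,\lambda_j^-\ge0$ with $\lambda_j^+-\lambda_j^-=-\Gamma_j[v]/R$. With arbitrary signs, put

$$u=v+\sum_{j:A_t\subset I_j}\Bigl(\pm\sqrt{\lambda_j^+}\,e^+_{jt}\pm\sqrt{\lambda_j^-}\,e^-_{jt}\Bigr).$$

If $A_t\subset I_j$, then $\Lambda_j[u]=0$. Otherwise $u$ has a nonzero coordinate outside $I_j$. Changing the corresponding diagonal entry of $\Lambda_j$ makes $\Lambda_j[u]=0$ without changing $V$. Thus $uu^\top$ is free by (ii).

Averaging over independent signs shows that

$$vv^\top+\sum_j\bigl(\lambda_j^+e^+_{jt}e^{+\top}_{jt}+\lambda_j^-e^-_{jt}e^{-\top}_{jt}\bigr)$$

is free. Each pair $(\lambda_j^+,\lambda_j^-)$ ranges over a half-line. Since free directions form a linear space, the conclusion extends to the full lines. Taking every $\lambda_j^-=0$ gives (4).

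**Step 3: a cycle.** Write $V_0(\boldsymbol\Gamma)=V(\boldsymbol\Lambda(\boldsymbol\Gamma),\mathbf 0)$. For $t\in[p]$ and $\xi\in\mathcal B_t$, define

$$\Xi_j^{t,\xi}=\sum_s\pi_{jts}\,\xi_s\xi_s^\top-\tau\,\xi_{o(t)}\xi_{o(t)}^\top\qquad(j\in[q]).$$

Starting from $\boldsymbol\Gamma=\mathbf 0$, add these $pm$ tuples in any order. Only finitely many partial sums occur. Choose $R$ so large that $|\langle\Gamma_j,P_{t,\xi}\rangle|<R\eta$ for all of them.

Consider the step that adds $\boldsymbol\Xi=\boldsymbol\Xi^{t,\xi}$ to $\boldsymbol\Gamma$. Let $\mathbf H$ have component $t$ equal to (4) with $\Delta=P_{t,\xi}$, and all other components zero. Then $\mathbf H\in U$. Whenever $A_t\subset I_j$,

$$\langle\Xi_j,P_{t,\xi}\rangle=\tau-\tau=0.$$

So $\mathbf H$ is a free direction for both $\boldsymbol\Lambda(\boldsymbol\Gamma)$ and $\boldsymbol\Lambda(\boldsymbol\Gamma+\boldsymbol\Xi)$. For $(\mathbf H,\mathbf M)\in\mathcal K$, positivity of the $M_j$ gives

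$$\langle\boldsymbol\Xi,\mathbf M\rangle\ge-\tau\sum_jM_j[\xi_{o(t)}]=-\tau(1-\epsilon-\gamma).$$

Move from $\mathbf 0$ to $\mathbf H$, apply (i), and move back. This yields

$$V_0(\boldsymbol\Gamma+\boldsymbol\Xi)\ge V_0(\boldsymbol\Gamma)-\tau(1-\epsilon-\gamma).\tag{5}$$

Finally, return to $\boldsymbol\Gamma=\mathbf 0$ by adding $\boldsymbol\Xi^0=-\sum_{t,\xi}\boldsymbol\Xi^{t,\xi}$. Let $\Pi_s$ project onto the main coordinates of decision $s$. Since $\sum_{\xi\in\mathcal B_t}\xi_s\xi_s^\top=\Pi_s$,

$$\Xi_j^0\succeq\tau\sum_t\Pi_{o(t)}-\sum_s\Pi_s\quad\text{for every }j.$$

By (i) at $\mathbf H=\mathbf 0$, this last step raises $V_0$ by at least $m(1-\epsilon)(\tau p-T)$. Adding the $pm$ inequalities (5) gives

$$0\ge m\bigl(\gamma\tau p-(1-\epsilon)T\bigr)>0,$$

a contradiction. □

*Proof of Theorem 1.1.* Proposition 4.1 gives the upper bound, after adding $C(\mathbf x^0)$ to one piece.

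If $n\le w$, take $\frac{1+\kappa}4\|\mathbf x\|^2+\delta x_1x_{w+1}$ with scalar decisions and small $\delta>0$. Its mixed difference in $x_1,x_{w+1}$ is nonzero, so it has no $n$-step rewriting.

Now let $w<n<w/\kappa$. Take $A_t=[t,t+w]$ for $t\le p:=T-w$, and let the $I_j$ be all intervals of $n$ steps in $[T]$. Put $\tau=n/(n-w)$.

Label the steps of $I_j$ by $1,\dots,n$. The old windows it contains are $[i,i+w]$ for $i\le n-w$. Give the $i$-th of them the share of step $s$ equal to the length of $(s-1,s]\cap((i-1)\tau,i\tau]$. These shares satisfy the hypotheses of Proposition 4.2, because $((i-1)\tau,i\tau]\subset(i-1,i+w]$.

The inequality $n<w/\kappa$ is equivalent to $(1-\kappa)\tau>1$. Thus $(1-\kappa)\tau(T-w)>T$ for large $T$, and Proposition 4.2 supplies the objective. □

Anonymous (n.d., Section 3.2.3) also considers decisions indexed by a graph. There, longer windows may not help at all.

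**Corollary 4.3.** *Let $G$ be a finite $r$-regular graph and $0<\kappa<1-2/r$. Some sum of edge costs satisfies Assumption 1.1 and has the following property: every decomposition into convex functions has a piece that depends on all vertices of a cycle.*

*Proof.* Let the $A_t$ be the edges, so $p=rT/2$. Let the $I_j$ be the vertex sets that induce forests. Root each tree and assign each edge its endpoint farther from the root. Proposition 4.2 applies with $\tau=1$. □

## 5 A HARD EXAMPLE IN FIXED DIMENSION

The preceding construction uses many coordinates. A cycle of four steps gives the right order in the plane.

*Proof of Theorem 1.2.* The quadratic example above shows $N_d(w,\kappa)>w$ in all cases. The upper bound for $d=w=1$ is in Appendix A.1.

Let $dw\ge2$ and $n>w$, and put $h=\lfloor n/w\rfloor+1$. We show that $n$ steps do not suffice when

$$0<\kappa(h+100)\le1/1600.\tag{6}$$

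Since $h+100\le102n/w$, this gives $N_d(w,\kappa)\ge cw/\kappa$. The claim for $\kappa=0$ follows because that class contains all the others.

**The objective.** For $i\in\mathbb Z$, let $\xi_i=(\cos\frac{i\pi}4,\sin\frac{i\pi}4)$ and $P_i=I-\xi_i\xi_i^\top$. Put $r_i=-1/12$ if $4\mid i$, and $r_i=0$ otherwise. Define $H_i\in\mathbb S^3$ by

$$H_i[(y,y')]=P_i[y]+r_i(y'^2-y_1^2),\qquad y\in\mathbb R^2,\ y'\in\mathbb R.$$

This sequence has period four. Let $U$ be the open $\kappa$-neighborhood of its convex hull. For smooth $\varphi$ with $\nabla^2\varphi\in U$, set

$$F(\mathbf y)=\sum_{s=0}^{L-1}\Bigl[\varphi(y_s,y_{s+1,1})+\tfrac12\|y_{s+1}-y_s\|^2+8\kappa\|y_s\|^2\Bigr].\tag{7}$$

Here $L=h+201$, $y_0=y_L=0$, and the other $y_s$ lie in $[-1,1]^2$.

To check convexity, first suppose that the Hessian of $\varphi$ in term $s$ is $H_{i_s}$. Omitting the terms in $\kappa$, the second derivative of $F$ in a direction $\mathbf u$ is at least

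$$\sum_{s=1}^{L-1}\Bigl[\tfrac12P_{i_{s-1}}[u_{s-1}]+\|u_s-u_{s-1}\|^2+\tfrac12P_{i_s}[u_s]+(r_{i_{s-1}}-r_{i_s})u_{s,1}^2\Bigr].$$

The first three terms in a bracket total at least $\frac13(P_{i_{s-1}}+P_{i_s})[u_s]$. If the indices agree modulo four, the last term vanishes. Otherwise $P_{i_{s-1}}+P_{i_s}\succeq(1-2^{-1/2})I\succeq I/4$. In both cases the bracket is nonnegative.

Taking convex combinations and allowing the error $\kappa$ in each Hessian gives $14\kappa I\preceq\nabla^2F\preceq(5.1+18\kappa)I$. Thus $F/8$ satisfies Assumption 1.1.

If $d\ge2$, place $y_s$ at time $1+sw$. If $d=1$ and $w\ge2$, place its coordinates at times $1+sw$ and $2+sw$. Fix all other coordinates at zero. After splitting the squared differences by coordinate, $F/8$ has the form (1). An interval of $n$ steps meets at most $h$ consecutive pairs $y_s$.

**A rewriting gives a response.** Let $O=[101,100+h]$. Given a rewriting of $F$, let $G$ be the sum of the pieces involving some $y_s$ with $s\le100$. Both $G$ and $F-G$ are convex.

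Let $F^-$ be the sum of the terms of (7) with $s\le100$. The function

$$G-F^-=(F-F^-)-(F-G)$$

depends only on $y_O$: the left side ignores later pairs, and the right side ignores earlier ones. Let $S(z)$ be its value when $y_s=z$ for all $s\in O$. As in Step 1 above, $S$ has a Lipschitz gradient on $Z=(-1,1)^2$, with a constant $B$ depending only on $h$.

Let $\chi_s$ equal one on $O$ and decrease linearly to zero over $100$ steps on each side. Put $\mathbf u=(\chi_s\xi_i)_s$. Restrict $G$ and $F-G$ to the line in direction $\mathbf u$ through the point $y_1=\dots=y_{L-1}=z$. At every $z$ where $S$ is twice differentiable, convexity gives

$$0\le\nabla^2F^-[\mathbf u]+M[\xi_i]\le\nabla^2F[\mathbf u],\qquad M=\nabla^2S(z).\tag{8}$$

Put $Ez=(z,z_1)$. Both second derivatives of $F$ and $F^-$ in (8) are fixed affine functions of $H=\nabla^2\varphi(Ez)$. Thus (8) for $i=0,1,2,3$, together with $\|M\|\le B$, defines a closed convex set $\mathcal K$. The function $S$ is a response.

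At $H=H_i$, we have $P_i[\xi_i]=0$ and the terms in $r_i$ telescope. So (8) and (6) give

$$|M[\xi_i]+r_i|\le\frac1{100}+16\kappa(h+100)\le\frac1{50}.\tag{9}$$

**The cycle.** Suppose every input has a response, and take $V$ from Lemma 3.2. Put

$$\Lambda_i=\frac{(-1)^i}{2\sqrt2}\bigl(\xi_i\xi_{i+1}^\top+\xi_{i+1}\xi_i^\top\bigr).$$

This sequence has period four. Since $\xi_{i-1}+\xi_{i+1}=\sqrt2\,\xi_i$, we have $\Lambda_i-\Lambda_{i-1}=(-1)^i\xi_i\xi_i^\top$.

Let $\nu$ be a unit vector perpendicular to $\xi_i$ or to $\xi_{i+1}$. By (ii), the quadratic form $(\nu^\top y+\lambda(y'-y_1))^2$ is free for $\Lambda_i$, for every real $\lambda$. The span of these forms contains $P_i[y]$, $P_{i+1}[y]$, and every quadratic form divisible by $y'-y_1$. Hence $H_{i+1}-H_i$ is free for $\Lambda_i$. By (i) and (9),

$$V(\Lambda_i,H_{i+1})=V(\Lambda_i,H_i)\ge V(\Lambda_{i-1},H_i)-(-1)^ir_i-\frac1{50}.$$

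Summing over $i=0,1,2,3$ gives $0\ge\frac1{12}-\frac4{50}>0$. So some input has no response, and its objective has no $n$-step convex rewriting. □

## REFERENCES

J. Agler, J. W. Helton, S. McCullough, and L. Rodman. Positive semidefinite matrices with a given sparsity pattern. *Linear Algebra Appl.*, 1988.

Anonymous. Online convex optimization with prediction through accelerated gradient descent. Manuscript, n.d.

J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B*, 1974.

S. Conti, D. Faraco, and F. Maggi. A new approach to counterexamples to $L^1$ estimates: Korn's inequality, geometric rigidity, and regularity for gradients of separately convex functions. *Arch. Ration. Mech. Anal.*, 2005.

H. Cycon, R. Froese, W. Kirsch, and B. Simon. *Schrödinger Operators*. Springer, 1987.

A. Griewank and Ph. L. Toint. On the existence of convex decompositions of partially separable functions. *Math. Program.*, 1984.

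B. Kirchheim and J. Kristensen. On rank one convex functions that are homogeneous of degree one. *Arch. Ration. Mech. Anal.*, 2016.

Y. Li and N. Li. Leveraging predictions in smoothed online convex optimization via gradient-based algorithms. *NeurIPS*, 2020.

Y. Li, G. Qu, and N. Li. Online optimization with predictions and switching costs: Fast algorithms and the fundamental limit. *IEEE Trans. Automat. Control*, 2021.

S. Müller and V. Šverák. Convex integration for Lipschitz mappings and counterexamples to regularity. *Ann. of Math.*, 2003.

F. Murat. Compacité par compensation. *Ann. Scuola Norm. Sup. Pisa*, 1978.

S. Na and M. Anitescu. Exponential decay in the sensitivity analysis of nonlinear dynamic programming. *SIAM J. Optim.*, 2020.

S. Senapati, A. Shenai, and K. Rajawat. Proximal algorithms for smoothed online convex optimization with predictions. arXiv:2212.04459, 2022.

R. Verschueren, M. Zanon, R. Quirynen, and M. Diehl. A sparsity preserving convexification procedure for indefinite quadratic programs arising in direct optimal control. *SIAM J. Optim.*, 2017.

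Z. Wang, Z.-W. Liu, M. Chi, X. Wang, H. Su, and L. Ye. Online convex optimization with memory and limited predictions. arXiv:2410.23574, 2024.

Y. Zheng and G. Fantuzzi. Sum-of-squares chordal decomposition of polynomial matrix inequalities. *Math. Program.*, 2023.

## A ADDITIONAL RESULTS FOR SECTION 1

Let $Y$ have a smooth density with compact support in the relative interior of $\mathcal X$. The functions $C_\epsilon(\mathbf x)=\mathbb E\,C((1-\epsilon)\mathbf x+\epsilon Y)$ are smooth and have the same windows as $C$. Their Hessians lie between $(1-\epsilon)^2\kappa I$ and $I$. They converge to $C$, with their gradients, as $\epsilon\to0$.

### A.1 SCALAR DECISIONS WITH $w=1$

A singleton $\mathcal X_t$ disconnects the chain, so assume that every $\mathcal X_t$ is a nondegenerate interval. First let $C$ be twice continuously differentiable with positive definite Hessian. Write

$$C=A(x_1,x_2)+B(x_2,\dots,x_T),\qquad A=C(x_1,x_2,x_3^0,\dots,x_T^0).$$

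Choose a function $h$ of one variable with

$$h''(x_2)=\min_{x_1\in\mathcal X_1}\bigl(A_{22}-A_{12}^2/A_{11}\bigr),$$

where subscripts denote derivatives. The right side is continuous, and $A-h$ is convex.

The Hessian of $B+h$ is a Schur complement of $\nabla^2C$, evaluated at a minimizing $x_1$. It is therefore positive definite. Induction on $T$ gives a two-step convex rewriting.

For general $C$, apply this to $C_\epsilon+\frac\epsilon2\|\mathbf x\|^2$. Every piece has Hessian between $0$ and $2I$. After subtracting their tangent planes at $\mathbf x^0$, the pieces converge along a subsequence by Arzelà–Ascoli. The limits are convex and sum to $C$ minus an affine function, which can be distributed among them. □

### A.2 PROOF OF PROPOSITION 1.3

Group time into blocks of $w$ steps, and let $p=\lceil4/\sqrt\kappa\rceil$. On block $i$, let

$$\chi_j(i)=\sqrt{2/p}\,\sin(\pi(i-j)/p)\quad\text{for }j\le i\le j+p,$$

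and let $\chi_j(i)=0$ otherwise. Let $\Pi_j$ project onto blocks $j,\dots,j+p$. Regard $\chi_j$ as a diagonal matrix and put

$$\Phi_j(\mathbf x)=\chi_j^2\bigl(\nabla C(\mathbf x)-\kappa\mathbf x\bigr)+\frac\kappa{p+1}\Pi_j\mathbf x.$$

This map reads and writes only those $p+1\le6/\sqrt\kappa$ blocks. Since $\sum_j\chi_j^2=I$, the maps sum to $\nabla C$.

For $\mathbf e=\mathbf x-\mathbf y$, average $\nabla^2C_\epsilon$ along the segment from $\mathbf y$ to $\mathbf x$ and take a subsequential limit. This gives $\nabla C(\mathbf x)-\nabla C(\mathbf y)-\kappa\mathbf e=K\mathbf e$, where $K$ is symmetric and block tridiagonal with $0\preceq K\preceq I$. Its off-diagonal blocks have norm at most $1/2$. Therefore

$$\langle\chi_j^2K\mathbf e,\mathbf e\rangle=K[\chi_j\mathbf e]+\sum_i(\chi_j(i+1)-\chi_j(i))^2e_i^\top K_{i,i+1}e_{i+1}\ge-\frac{\pi^2}{p^3}\|\Pi_j\mathbf e\|^2.$$

Our choice of $p$ ensures $\pi^2/p^3\le\kappa/(p+1)$, so $\Phi_j$ is monotone. □

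## B ADDITIONAL RESULTS FOR SECTION 3.2

*Proof of Lemma 3.2.* For an input $\boldsymbol\varphi$, let $Z(\boldsymbol\varphi,\mathbf H)$ be the open set of $z\in Z$ such that, for every $t$, $\nabla^2\varphi_t=H_t$ on a neighborhood of $E_tz$. Define

$$V(\boldsymbol\Lambda,\mathbf H)=\sup_{\text{inputs }\boldsymbol\varphi}\ \ \inf_{\text{responses }\mathbf S}\ \ \operatorname*{ess\,sup}_{z\in Z(\boldsymbol\varphi,\mathbf H)}\langle\boldsymbol\Lambda,\nabla^2\mathbf S(z)\rangle,$$

where the essential supremum over an empty set is $-\infty$.

Responses exist and have uniformly bounded Hessians, so $V<\infty$. The quadratic input with Hessians $\mathbf H$ shows $V>-\infty$. Property (i) holds because $\langle\boldsymbol\Xi,\nabla^2\mathbf S\rangle\ge c$ almost everywhere on $Z(\boldsymbol\varphi,\mathbf H)$.

For (ii), write $H_t'=H_t+\sigma uu^\top$. By symmetry, it suffices to rule out

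$$V(\boldsymbol\Lambda,\mathbf H')<\mu<V(\boldsymbol\Lambda,\mathbf H).$$

Assume these inequalities. Choose an input $\boldsymbol\varphi$ for which every response has $\langle\boldsymbol\Lambda,\nabla^2\mathbf S\rangle>\mu$ on a subset of $Z(\boldsymbol\varphi,\mathbf H)$ of positive measure.

**Inserting layers.** Choose $\delta>0$ so that $H_t+\lambda\sigma uu^\top\in U_t$ for all $\lambda\in[-\delta,1]$. Take a smooth $1$-periodic function $\psi$ with $-\delta\le\psi''\le1$ and $\psi''=1$ on some open interval $J$.

Let $\Omega$ be the interior of $\{\nabla^2\varphi_t=H_t\}$. Take cutoffs $\beta_i\in C_c^\infty(\Omega)$ with values in $[0,1]$, eventually equal to one on each compact subset of $\Omega$. Replace $\varphi_t$ by

$$\varphi_t^i(X)=\varphi_t(X)+\sigma\beta_i(X)\,\omega_i^{-2}\psi(\omega_iu^\top X),$$

and keep the other components. If $\omega_i\to\infty$ fast enough, then uniformly

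$$\nabla^2\varphi^i_t=\nabla^2\varphi_t+\sigma\beta_i\,\psi''(\omega_iu^\top X)\,uu^\top+o(1),$$

with no change outside $\Omega$. So $\boldsymbol\varphi^i$ is an input for large $i$.

The function $\psi''$ has mean zero, $\nu\ne0$, and $\beta_i(E_tz)$ converges pointwise and boundedly. By the Riemann–Lebesgue lemma, $\nabla^2\varphi^i_t(E_tz)$ converges weak-* on $Z$ to $\nabla^2\varphi_t(E_tz)$.

**A limiting response.** Since $V(\boldsymbol\Lambda,\mathbf H')<\mu$, there are responses $\mathbf S^i$ to $\boldsymbol\varphi^i$ with

$$\langle\boldsymbol\Lambda,\nabla^2\mathbf S^i\rangle\le\mu\quad\text{almost everywhere on }Z(\boldsymbol\varphi^i,\mathbf H').$$

Subtract affine functions and pass to a subsequence. Then $\nabla\mathbf S^i\to\nabla\mathbf S$ uniformly and $\nabla^2\mathbf S^i\to\nabla^2\mathbf S$ weak-*. The set $\mathcal K$ is a countable intersection of closed half-spaces, and each of these constraints survives weak-* limits. Hence $\mathbf S$ is a response to $\boldsymbol\varphi$.

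**Passing the inequality to the limit.** Put

$$K_j=\Lambda_j+\frac{\Lambda_j\nu\nu^\top-\nu\nu^\top\Lambda_j}{\|\nu\|^2}.$$

The added matrix is antisymmetric, so $\langle\Lambda_j,\nabla^2S\rangle=\operatorname{div}(K_j\nabla S)$ for any $S$ with Lipschitz gradient. Also $\nu^\top K_j=0$, because $\Lambda_j[\nu]=0$.

Take a nonnegative $\rho\in C_c^\infty(Z(\boldsymbol\varphi,\mathbf H))$. Take a smooth nonnegative $1$-periodic function $\chi$ with mean one and support in $J+\mathbb Z$, and put $\chi_i(z)=\chi(\omega_i\nu^\top z)$. For large $i$, the product $\rho\chi_i$ is supported in $Z(\boldsymbol\varphi^i,\mathbf H')$. Integration by parts gives

$$\mu\int\rho\chi_i\ \ge\ \sum_j\int\rho\chi_i\operatorname{div}(K_j\nabla S_j^i)\ =\ -\sum_j\int\chi_i\,\nabla\rho^\top K_j\nabla S_j^i.$$

No derivative of $\chi_i$ appears, since $\nu^\top K_j=0$. Now $\chi_i\to1$ weak-* and the gradients converge uniformly. Therefore

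$$\mu\int\rho\ \ge\ \int\rho\,\langle\boldsymbol\Lambda,\nabla^2\mathbf S\rangle.$$

As $\rho$ was arbitrary, $\langle\boldsymbol\Lambda,\nabla^2\mathbf S\rangle\le\mu$ almost everywhere on $Z(\boldsymbol\varphi,\mathbf H)$. This contradicts the choice of $\boldsymbol\varphi$ and proves (ii). □
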